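\documentclass{llncs}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\def\RR{{\mathbb{R}}}
\def\tO{\widetilde{O}}
\def\tr{\mathrm{tr}}
\newcommand{\iv}[2]{[\![#1,#2]\!]}

\title{Weighted partial $K$-means: near-linear time in 1D with few outliers, polynomial time in 2D Pareto fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Partial Min-Sum-of-Squares Clustering (PMSSC) asks for the best $K$-means clustering of $N$ points when at most $M$ of them may be discarded. If the points are weighted, outliers can lie inside the clusters. Even the one-dimensional case was shown to be polynomial only recently, with $O(N^4+KN^2(N-M)^2)$ operations. For $M\geqslant 1$, we solve this case exactly with $\tO(NM^{7/3}\min(K,M))$ operations on real numbers, square roots included. When $M$ is polylogarithmic, this is near-linear in $N$ for every $K$ and all positive weights. The algorithm rests on two properties. The Monge inequality, which outliers destroy, is restored by counting outliers separately on each side of a center. Moreover, discarding $M$ points shifts optimal centers by at most $M$ ranks. We also prove that weighted PMSSC is polynomial in a two-dimensional Pareto front, and that $O(KN(M+1))$ operations suffice for a sorted front with unit weights.

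\vskip 0.15cm
\noindent\textbf{Keywords}: Optimization; Clustering; $K$-means; outliers; Dynamic Programming; Monge property; Pareto front; Complexity
\end{abstract}

\section{Introduction}

Min-Sum-of-Squares Clustering (MSSC), or $K$-means, partitions $N$ points of $\RR^L$ into $K$ clusters so as to minimize the total squared distance to the centroids. It is NP-hard for $K=2$ \cite{aloise} and for $L=2$ \cite{mahajan}. In dimension one (1D), optimal clusters are intervals and Dynamic Programming (DP) applies. The interval costs satisfy the Monge inequality. This brings the time down to $O(KN)$ after sorting \cite{gronlund,wu}, and to $O(N\log N)$ for any $K$ by a recent result \cite{chi}. Weights on the points do not change these bounds.

A few remote points can spoil an optimal MSSC solution. A classical remedy is to let the optimization discard some points \cite{cuesta}, and constant-factor approximations are known for this problem \cite{jiang,kls}. Dupin and Nielsen \cite{dn} studied exact algorithms for it, under the name Partial MSSC (PMSSC). They solved the unweighted 1D case with $M$ outliers in $O(KN^2(M+1))$ time. They left open the weighted 1D case, where outliers may lie inside clusters, and the case of a two-dimensional Pareto front (2D PF). The first case has a practical counterpart: some quantizers for neural networks store a few parameters exactly and apply weighted 1D $K$-means to the others \cite{kim}.

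Yu and Jin \cite{yu} recently proved that weighted 1D PMSSC is polynomial, with $O(N^4+KN^2(N-M)^2)$ operations. Their method tabulates the cost of every interval, so it cannot be subquadratic however small $M$ is. Our main result is that the near-linear complexity of 1D $K$-means survives weights and outliers together: for $M\geqslant1$, the problem is solved exactly with $\tO(NM^{7/3}\min(K,M))$ real operations, square roots included. As a second result, we show that weighted PMSSC is polynomial in a 2D PF.

The paper is organized as follows. Section 2 gives the notation and the known results that we use. Section 3 presents the optimality properties in 1D. Section 4 deals with the computation of cluster costs, and Section 5 gives the DP algorithm. Section 6 compares it with earlier work and treats discrete centers and Pareto fronts. Section 7 concludes. All proofs are in the Appendix.

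\section{Problem statement and notation}

Let $E=\{x_1,\dots,x_N\}$ consist of distinct points of $\RR^L$, with weights $w_l>0$. We write $d$ for the Euclidean distance, $\iv{a}{b}$ for the integers from $a$ to $b$, and $y_+=\max(y,0)$. Weighted PMSSC is the problem
\begin{equation}\label{eq:pmssc}
\min_{Z\subset\iv1N,\ |Z|\leqslant M}\ \ \min_{c_1,\dots,c_K\in\RR^L}\ \ \sum_{l\notin Z}w_l\min_k d(x_l,c_k)^2 .
\end{equation}
The points indexed by $Z$ are the outliers, and the others are the inliers. We suppose $K+M<N$, since the optimum is zero otherwise. In Sections 3 to 5, we have $L=1$, $M\geqslant1$ and $x_1<\dots<x_N$.

As in \cite{yu}, time is the number of arithmetic operations, comparisons and square roots on real numbers. The notation $\tO$ hides a fixed power of $\log N$. A \emph{quadratic} is a polynomial of degree at most two. A matrix $H$ is \emph{Monge} if $H(i,j)+H(i',j')\leqslant H(i,j')+H(i',j)$ for $i\leqslant i'$ and $j\leqslant j'$.

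The main theorem uses three known results.
\begin{itemize}
\item[(R1)] Optimal centers for weighted 1D MSSC without outliers can be computed deterministically in $O(N\log N)$ time, for any $K$ \cite{chi}.
\item[(R2)] Among $s$ segments in general position in the plane, and for any $h$, there are $O(s^{4/3})$ crossings with exactly $h$ segments passing strictly above them \cite{dey}.
\item[(R3)] The lower envelope of $P$ quadratics, each restricted to an interval, has $P\log^{O(1)}P$ pieces and can be computed within the same bound \cite{sharir}.
\end{itemize}

\section{Optimality properties in 1D}

Fast algorithms for 1D MSSC rely on the Monge inequality for interval costs. One outlier is enough to break it. Take the points $0,1,10,11,100$ with unit weights, and allow one outlier in each interval. The intervals $\iv14$ and $\iv25$ cost $182/3$ each, whereas $\iv15$ and $\iv24$ cost only $101$ and $1/2$.

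We therefore cut each cluster at its center. For a finite family of nonnegative numbers, let $\tr_a$ be the sum that remains after deleting the $a$ largest terms. It is zero if there are at most $a$ terms. For $i,j\in\iv0N$ and $c\in\RR$, define the \emph{half-cluster costs}
\begin{equation}\label{eq:UV}
U_a(i,c)=\tr_a\big(w_l(c-x_l)_+^2 : l>i\big),\qquad
V_b(c,j)=\tr_b\big(w_l(x_l-c)_+^2 : l\leqslant j\big).
\end{equation}
Both are continuous in $c$. The deleted points depend on both arguments and need not be consecutive. The Monge inequality holds nevertheless.

\begin{proposition}\label{prop:monge}
Fix $a,b\geqslant0$. For $i\leqslant i'$, the difference $U_a(i,c)-U_a(i',c)$ is nondecreasing in $c$. For $j\leqslant j'$, the difference $V_b(c,j')-V_b(c,j)$ is nonincreasing in $c$.
\end{proposition}

A \emph{path} consists of indices $i_0=0$, $i_1,\dots,i_{K-1}\in\iv0N$, $i_K=N$, real centers $c_1,\dots,c_K$, and integers $a_k,b_k\geqslant0$. No order is imposed on the indices or on the centers. The \emph{budget} of the path is $\sum_k(a_k+b_k)$, and its \emph{length} is
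\begin{equation}\label{eq:path}
\sum_{k=1}^K\big(U_{a_k}(i_{k-1},c_k)+V_{b_k}(c_k,i_k)\big).
\end{equation}

\begin{proposition}\label{prop:path}
(i) A path of budget at most $m$ gives a PMSSC solution with at most $m$ outliers, whose cost is at most the length of the path.

(ii) A PMSSC solution with centers $c_1\leqslant\dots\leqslant c_K$ and at most $m$ outliers gives a path with these centers, of budget at most $m$, whose length is at most the cost of the solution. For $0<k<K$, its index $i_k$ is the number of points not exceeding $(c_k+c_{k+1})/2$.
\end{proposition}

Let $z_1<\dots<z_K$ be optimal centers without outliers. They are distinct and their clusters are nonempty, because $K<N$. Set $z_k=x_1$ for $k\leqslant0$ and $z_k=x_N$ for $k>K$. A single heavy outlier may move the centers very far, but the next result shows that it changes their ranks very little.

\begin{proposition}\label{prop:prox}
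For each $m\in\iv0M$, some optimal solution with at most $m$ outliers has centers $c_1\leqslant\dots\leqslant c_K$ such that $z_{k-m}\leqslant c_k\leqslant z_{k+m}$ for all $k$.
\end{proposition}

\section{Efficient computation of half-cluster costs}

In this section we consider $n\geqslant1$ consecutive points of $E$, renumbered from $1$ to $n$. To the point $x_l$ we attach the line $\ell_l(c)=\sqrt{w_l}\,(c-x_l)$. These lines are distinct. At an abscissa $c$ we order them by value, breaking ties by slope, which gives their order just to the right of $c$.

Let $T_a(i,c)$ be the set of indices of the $a$ highest lines of index greater than $i$, or of all these lines if there are fewer than $a$. Let $s$ be the number of points not exceeding $c$. The lines that are nonnegative at $c$ are those of index at most $s$. Hence $U_a(i,c)=0$ if $s-i\leqslant a$, and otherwise
\begin{equation}\label{eq:explicit}
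U_a(i,c)=\sum_{l=i+1}^{s}w_l(c-x_l)^2-\sum_{l\in T_a(i,c)}w_l(c-x_l)^2 .
\end{equation}

Let $I$ be an interval of indices and let $p\geqslant1$. For each $l\in I$, consider the lines of $I$ with larger index. Select the $p$ steeper ones that cross $\ell_l$ furthest to the left, and the $p$ flatter ones that cross it furthest to the right. Ties are broken arbitrarily, and all candidates are selected if there are fewer than $p$. Let $\Gamma_p(I)$ be the set of abscissas of the selected crossings, so that $|\Gamma_p(I)|\leqslant2p|I|$.

\begin{lemma}\label{lem:gamma}
For every $i$, the ordered list of the $p$ highest lines with index in $I$ and greater than $i$ is constant on each component of $\RR\setminus\Gamma_p(I)$.
\end{lemma}

By Proposition \ref{prop:monge}, the DP needs $U_a(i,c)$ only along staircases, on which $i$ is a nondecreasing function of $c$. Few outlier sets occur on a staircase.

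\begin{lemma}\label{lem:stair}
Let $a\geqslant1$, and let $i:\RR\to\iv0n$ be nondecreasing. Then $T_a(i(c),c)$ changes $O(na^{1/3})$ times as $c$ increases.
\end{lemma}

\begin{proposition}\label{prop:oracle}
A preprocessing in $\tO(nM^2)$ time provides the following for all $a\leqslant M$.

(i) It gives a sorted set $\Gamma$ of $O(nM)$ reals such that every $U_a(i,\cdot)$ is a quadratic on each component of $\RR\setminus\Gamma$. Any of these quadratics is obtained in $\tO(1)$ time.

(ii) For any given nondecreasing $i(\cdot)$, the function $c\mapsto U_a(i(c),c)$ splits into $O(nM^{1/3})$ quadratic pieces, which are listed in $\tO(nM^{1/3})$ time.

The same holds for $V_b(c,j)$, with $b\leqslant M$ and $j(\cdot)$ nondecreasing.
\end{proposition}

The last tool optimizes many centers against the same function without scanning its pieces each time.

\begin{proposition}\label{prop:batch}
Let $A$ be a continuous function on a compact interval, given by $P$ quadratic pieces. Consider $Q$ queries, given together, each asking for a minimizer of $A(c)+Wc^2-Sc$ on a closed subinterval, for some reals $W$ and $S$. All of them can be answered in $(P+Q)\log^{O(1)}(P+Q)$ time.
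\end{proposition}

\section{DP algorithm for 1D weighted PMSSC}

For $k\in\iv1K$, define the window $J_k=[z_{k-M-1},z_{k+M+1}]$. Let $\iv{s_k+1}{t_k}$ index the points that it contains, and let $n_k=t_k-s_k\geqslant1$. For $c\in J_k$ and $i,j\in\iv{s_k}{t_k}$, only the points of $J_k$ contribute to (\ref{eq:UV}). Section 4 therefore applies to each window with $n=n_k$.

\begin{proposition}[Bellman equations]\label{prop:bellman}
For $m\in\iv0M$, set $O_{0,m}(0)=0$. For $k\in\iv1K$, $c\in J_k$ and $j\in\iv{s_k}{t_k}$, set
\begin{eqnarray}
A_{k,m}(c)&=&\min_{a\in\iv0m}\ \min_{i\in\iv{s_k}{t_k}}\big(O_{k-1,m-a}(i)+U_a(i,c)\big),\label{eq:A}\\
O_{k,m}(j)&=&\min_{b\in\iv0m}\ \min_{c\in J_k}\big(A_{k,m-b}(c)+V_b(c,j)\big).\label{eq:O}
\end{eqnarray}
All other values $O_{k,m}(j)$ are $+\infty$. Then $O_{K,m}(N)$ is the optimal PMSSC cost with at most $m$ outliers. Moreover, $\sum_k n_k\leqslant N\min(K,2M+3)$.
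\end{proposition}

The center $c$ is a continuous state of this DP. Each $A_{k,m}$ is stored exactly, as a piecewise quadratic function.

\begin{proposition}\label{prop:first}
Given the values $O_{k-1,m}(i)$, the $M+1$ functions $A_{k,m}$ can be computed in $\tO(n_kM^{7/3})$ total time. Each is continuous and has $\tO(n_kM^{4/3})$ pieces.
\end{proposition}

\begin{proposition}\label{prop:second}
Given these functions, all the values $O_{k,m}(j)$ can be computed in $\tO(n_kM^{7/3})$ time.
\end{proposition}

\begin{figure}[h]
\centering
\begin{tabular}{l}
\hline
\textbf{Algorithm 1:} DP algorithm for weighted PMSSC in 1D\\
\hline
sort $E$, compute $z_1,\dots,z_K$ with (R1), and form the windows $J_k$\\
set $O_{0,m}(0):=0$ for $m\in\iv0M$\\
\textbf{for} $k:=1$ to $K$\\
\quad preprocess the points of $J_k$ (Proposition \ref{prop:oracle})\\
\quad compute every $A_{k,m}$, storing $(a,i)$ with each piece (Proposition \ref{prop:first})\\
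\quad compute every $O_{k,m}(j)$, storing a minimizer $(b,c)$ (Proposition \ref{prop:second})\\
\textbf{end for}\\
follow the stored minimizers back from $O_{K,M}(N)$ to obtain $c_K,\dots,c_1$\\
let $Z$ index the $M$ largest values of $w_l\min_k(x_l-c_k)^2$\\
\textbf{return} the centers and the outliers $Z$\\
\hline
\end{tabular}
\end{figure}

\begin{theorem}\label{thm:main}
Let $L=1$ and $M\geqslant1$, with arbitrary positive weights. Algorithm 1 solves PMSSC exactly and deterministically with
\[
\tO\big(N\,M^{7/3}\min(K,M)\big)
\]
arithmetic operations, comparisons and square roots. The same run gives the optimal cost for every budget $m\leqslant M$.
\end{theorem}

\section{Discussions}

\subsection{Relations with state of the art results for 1D instances}

For polylogarithmic $M$, Theorem \ref{thm:main} replaces the bound $O(KN^4)$ of \cite{yu} by $\tO(N)$. Up to logarithmic factors, it is never worse than their bound $O(N^4+KN^2(N-M)^2)$. Indeed, ours is at most $\tO(KN^{10/3})$, and $K<N-M$. Their first term covers this if $N-M\leqslant N^{2/3}$, and their second term covers it otherwise. Their model also allows individual exclusion costs, which we do not treat. When $M\leqslant N^{3/4}$, our bound for weighted points is within logarithmic factors of, or better than, the bound of \cite{dn} for unweighted points.

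Several ingredients come from earlier work. Alternating between boundaries and centers is classical for location problems on a line \cite{hassin}, and Proposition \ref{prop:monge} shows that the resulting Monge structure survives trimming. The exchange behind Proposition \ref{prop:prox} is in the spirit of path swapping in Monge graphs \cite{ast}. Lemma \ref{lem:gamma} adapts the usual count of shallow vertices in a line arrangement. Lemma \ref{lem:stair} combines (R2) with a standard localization argument \cite{aacs}. Yu and Jin \cite{yu} also track the ranking of the points as the center moves, but do so for all pairs of points in all intervals.

\subsection{Extension to partial $K$-medoids and $K$-median}

In partial $K$-medoids, the centers in (\ref{eq:pmssc}) must belong to $E$. In partial $K$-median, the distances are not squared. Continuous states are unnecessary in both cases. For unweighted $K$-medoids, the bound in \cite{dn} is $O(N^3+KN^2(M+1))$.

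\begin{theorem}\label{thm:medoids}
For $M\geqslant1$, weighted partial $K$-medoids and $K$-median are solvable in 1D in $\tO(KNM^2)$ time.
\end{theorem}

\subsection{Extension to Pareto fronts}

We call $E\subset\RR^L$ a \emph{monotone chain} if it is indexed so that each coordinate is monotone in the index. A 2D PF sorted by its first objective is a monotone chain. Centroids generally lie off the chain, and the bisector of two centroids can cross the chain several times. The usual 1D argument for interval clustering is thus unavailable.

\begin{proposition}\label{prop:pf}
On a monotone chain, weighted PMSSC has an optimal solution in which each cluster is consecutive in the sequence of inliers. With unit weights, it has an optimal solution in which each cluster is consecutive in $E$.
\end{proposition}

Without outliers, this property was conjectured for 2D PFs in \cite{dnt18}. Its analogue for medoids is proven in \cite{dnt}. We know of no published proof of the conjecture, so the Appendix includes that step.

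\begin{theorem}\label{thm:pf}
Let $E$ be a monotone chain in $\RR^L$, given in order, and let $M\geqslant0$. With unit weights, PMSSC is solvable in $O(LKN(M+1))$ time. With arbitrary positive weights and fixed $L$, it is solvable in $O(N^{L+4})$ time, hence in $O(N^6)$ time for a 2D PF.
\end{theorem}

\section{Conclusions and perspectives}

Weighted 1D PMSSC can be solved exactly in time near-linear in $N$ and polynomial in $M$, uniformly in $K$. The loss of the interval property for outliers is not an obstacle, since the Monge inequality holds for trimmed half-clusters. The problem is also polynomial in a 2D PF.

We prove no lower bound, and the exponent of $M$ may well be improvable. Its fractional part comes only from (R2). The weighted bound for Pareto fronts is far from linear, and reducing it is a natural next step. Finally, our outlier budget counts points. Our results do not cover the variant of \cite{dn} in which each point consumes its own amount of the budget.

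\begin{thebibliography}{99}
\bibitem{aacs} P.~K. Agarwal, B.~Aronov, T.~M. Chan, M.~Sharir. On levels in arrangements of lines, segments, planes, and triangles. \emph{Discrete Comput. Geom.} 19, 1998.
\bibitem{smawk} A.~Aggarwal, M.~Klawe, S.~Moran, P.~Shor, R.~Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2, 1987.
\bibitem{ast} A.~Aggarwal, B.~Schieber, T.~Tokuyama. Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. \emph{Discrete Comput. Geom.} 12, 1994.
\bibitem{aloise} D.~Aloise, A.~Deshpande, P.~Hansen, P.~Popat. NP-hardness of Euclidean sum-of-squares clustering. \emph{Machine Learning} 75, 2009.
\bibitem{chi} S.~Chi, J.~Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
\bibitem{cuesta} J.~A. Cuesta-Albertos, A.~Gordaliza, C.~Matr\'an. Trimmed $k$-means: an attempt to robustify quantizers. \emph{Ann. Statist.} 25, 1997.
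\bibitem{dey} T.~K. Dey. Improved bounds for planar $k$-sets and related problems. \emph{Discrete Comput. Geom.} 19, 1998.
\bibitem{dn} N.~Dupin, F.~Nielsen. Partial $K$-means with $M$ outliers: mathematical programs and complexity results. \emph{OLA 2023}, CCIS 1824. arXiv:2302.05644.
\bibitem{dnt18} N.~Dupin, F.~Nielsen, E.-G. Talbi. Dynamic programming heuristic for $k$-means clustering among a 2-dimensional Pareto frontier. \emph{META}, 2018.
\bibitem{dnt} N.~Dupin, F.~Nielsen, E.-G. Talbi. $k$-medoids and $p$-median clustering are solvable in polynomial time for a 2d Pareto front. arXiv:1806.02098, 2018.
\bibitem{eos} H.~Edelsbrunner, J.~O'Rourke, R.~Seidel. Constructing arrangements of lines and hyperplanes with applications. \emph{SIAM J. Comput.} 15, 1986.
\bibitem{gronlund} A.~Gr{\o}nlund, K.~G. Larsen, A.~Mathiasen, J.~S. Nielsen, S.~Schneider, M.~Song. Fast exact $k$-means, $k$-medians and Bregman divergence clustering in 1D. arXiv:1701.07204, 2017.
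\bibitem{hassin} R.~Hassin, A.~Tamir. Improved complexity bounds for location problems on the real line. \emph{Oper. Res. Lett.} 10, 1991.
\bibitem{inaba} M.~Inaba, N.~Katoh, H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{SoCG}, 1994.
\bibitem{jiang} T.~Jiang. A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117, 2026.
\bibitem{kim} S.~Kim et al. SqueezeLLM: dense-and-sparse quantization. \emph{ICML}, 2024.
\bibitem{kls} R.~Krishnaswamy, S.~Li, S.~Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. \emph{STOC}, 2018.
\bibitem{mahajan} M.~Mahajan, P.~Nimbhorkar, K.~Varadarajan. The planar $k$-means problem is NP-hard. \emph{Theoret. Comput. Sci.} 442, 2012.
\bibitem{sharir} M.~Sharir, P.~K. Agarwal. \emph{Davenport--Schinzel Sequences and Their Geometric Applications}. Cambridge University Press, 1995.
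\bibitem{wu} X.~Wu. Optimal quantization by matrix searching. \emph{J. Algorithms} 12, 1991.
\bibitem{yu} J.~Yu, B.~Jin. Exact polynomial-time algorithms for weighted partial $k$-means with individual exclusion costs. arXiv:2612.05325, 2026.
\end{thebibliography}

\section*{Appendix: proofs}

\noindent\textbf{Proof of Proposition \ref{prop:monge}}:
Let $\theta$ be the $a$-th largest term of a nonnegative family. We set $\theta=+\infty$ if $a=0$, and $\theta=0$ if there are fewer than $a$ terms. Adding a term $y\geqslant0$ increases $\tr_a$ by exactly $\min(y,\theta)$: either $y$ is kept, or $y$ is deleted in place of $\theta$. Therefore
\[
U_a(i-1,c)-U_a(i,c)=\min\big(w_i(c-x_i)_+^2,\ \theta(c)\big),
\]
where $\theta(c)$ refers to the family $(w_l(c-x_l)_+^2:l>i)$. Every term of this family is nondecreasing in $c$. So is the order statistic $\theta(c)$, and so is the minimum above. Summing over consecutive indices proves the first claim. The second follows by reflecting the line.\hfill$\square$

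\vskip 0.2cm
\noindent\textbf{Proof of Proposition \ref{prop:path}}:
(i) For each $l$, let $k$ be the first index with $i_k\geqslant l$, so that $i_{k-1}<l\leqslant i_k$. The number $w_l(x_l-c_k)^2$ is a term of the family defining $U_{a_k}(i_{k-1},c_k)$ if $x_l\leqslant c_k$, and of the family defining $V_{b_k}(c_k,i_k)$ otherwise. Declare $x_l$ an outlier if this term is deleted, and assign it to $c_k$ otherwise. There are at most $m$ outliers, and distinct inliers are paid for by distinct terms of (\ref{eq:path}).

(ii) With the stated indices, $c_k$ is a nearest center for the points indexed by $\iv{i_{k-1}+1}{i_k}$. Only these points give nonzero terms in the two families attached to $c_k$. Let $a_k$ and $b_k$ count the outliers among them that lie to the left and to the right of $c_k$. Deleting the terms of these outliers leaves the cost of the solution, and deleting the largest terms instead leaves no more.\hfill$\square$

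\vskip 0.2cm
\noindent\textbf{Proof of Proposition \ref{prop:prox}}:
Let $P=\{z_1,\dots,z_K\}$. Let $Q$ be the multiset of $K$ centers of an optimal solution with outlier set $Z$, $|Z|\leqslant m$. We may suppose $Q\subset[x_1,x_N]$.

Merge $P$ and $Q$ into a sorted list of $2K$ elements, breaking ties arbitrarily. Read the list as a walk that starts at $0$, goes up by one at each element of $P$, and goes down by one at each element of $Q$. An element has \emph{level} $h$ if its step joins $h-1$ and $h$. Since the walk ends at $0$, the following two facts hold.
\begin{itemize}
\item[(a)] The elements of one level alternate between $P$ and $Q$, with equally many of each.
\item[(b)] Two adjacent elements, one from $P$ and one from $Q$, have the same level.
\end{itemize}
For each outlier, choose a nearest element of $P$ and mark its level. At most $m$ levels are marked. On every unmarked level, move the elements of $P$ to $Q$ and those of $Q$ to $P$. By (a), the resulting multisets $P'$ and $Q'$ have $K$ elements each. We claim that, for every real $x$,
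\begin{equation}\label{eq:exchange}
d(x,P')^2+d(x,Q')^2\leqslant d(x,P)^2+d(x,Q)^2 .
\end{equation}
The smaller of the two distances is the same on both sides. Let $r=\max(d(x,P),d(x,Q))$. The elements in $[x-r,x+r]$ are consecutive in the list and come from both $P$ and $Q$, so they include an adjacent pair as in (b). After the exchange, one member of this pair is in $P'$ and the other is in $Q'$. The larger distance is thus still at most $r$, which proves (\ref{eq:exchange}).

By the marking, no outlier is further from $P'$ than from $P$. As $P$ is optimal for all of $E$, the cost of $P'$ on the inliers is at least that of $P$. Summing (\ref{eq:exchange}) with weights over the inliers then shows that $Q'$ costs no more than $Q$ on them. Hence $Q'$ is optimal.

On unmarked levels, $Q'$ and $P$ have the same elements. By (a), every prefix of the list therefore contains numbers of elements of $Q'$ and of $P$ that differ by at most $m$. Let $c_k$ be the $k$-th element of $Q'$. The prefix ending at $c_k$ has at least $k-m$ elements of $P$, so $z_{k-m}\leqslant c_k$. If $k+m\leqslant K$, the prefix ending at $z_{k+m}$ has at least $k$ elements of $Q'$, so $c_k\leqslant z_{k+m}$. Indices outside $\iv1K$ are covered by $c_k\in[x_1,x_N]$.\hfill$\square$

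\vskip 0.2cm
\noindent\textbf{Proof of Lemma \ref{lem:gamma}}:
Consider only lines with index in $I$ and greater than $i$, and suppose that the list changes at some $c\notin\Gamma_p(I)$. Then two lines $\ell_l,\ell_{l'}$ with $l<l'$ cross at abscissa $c$, with fewer than $p$ lines strictly above the crossing. This crossing was not selected for $l$.

If $\ell_{l'}$ is steeper than $\ell_l$, then $p$ steeper lines of index greater than $l$ cross $\ell_l$ strictly to the left of $c$. If it is flatter, then $p$ flatter lines of index greater than $l$ cross $\ell_l$ strictly to the right of $c$. In both cases these $p$ lines are strictly above $\ell_l$ at $c$, a contradiction.\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Lemma \ref{lem:stair}}:
The function $i(\cdot)$ has at most $n$ jumps, so we may suppose $a<n$, and it suffices to count the maximal open intervals on which the set is constant. Choose in each of them an abscissa that is neither a crossing nor a jump. A small perturbation of the lines and of the jumps preserves the sets at these abscissas. We may thus suppose that the lines are in general position, that all jumps have size one, and that all crossings and jumps have distinct abscissas.

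Write $T_b(c)=T_b(i(c),c)$. A crossing changes $T_b$ for at most one value of $b$. By Lemma \ref{lem:gamma}, at most $4an$ crossings change some $T_b$ with $b\leqslant2a$. Hence, for some $b\in\iv{a}{2a}$, the set $T_b$ changes at most $4n$ times at crossings, and at most $5n$ times in all.

Cut the axis into $O(n/a)$ intervals, each containing at most $a$ changes of $T_b$. A change brings in at most one line. So at most $3a$ lines ever belong to $T_b$ in a given interval, and they include every line that belongs to $T_a$ there. Restrict each such line $\ell_l$ to the part of the interval where $i(c)<l$. This gives at most $3a$ segments, after clipping unbounded ones. A change of $T_a$ that is not at a jump is a crossing of two of these segments, with exactly $a-1$ of them above. By (R2), there are $O(a^{4/3})$ such changes per interval. The total is $O(n+(n/a)a^{4/3})=O(na^{1/3})$.\hfill$\square$

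\vskip 0.2cm
\noindent\textbf{Proof of Proposition \ref{prop:oracle}}:
We first build a two-level range tree on the pairs (index, slope), storing the upper envelope of the lines of each canonical subset. This takes $\tO(n)$ time. Given a range of indices, binary searches on $O(\log^2n)$ envelopes find each of the following in $\tO(1)$ time:
\begin{itemize}
\item[$\bullet$] the highest line at a given abscissa;
\item[$\bullet$] the line steeper than $\ell_l$ that crosses it furthest to the left;
\item[$\bullet$] the line flatter than $\ell_l$ that crosses it furthest to the right.
\end{itemize}
For the last two, the extreme crossing in a canonical subset is the unique intersection of $\ell_l$ with its envelope. The $M$ best answers to any such query are obtained in order in $\tO(M)$ time: report the best line, split the range at its index, and keep the best line of each current range in a heap.

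Call \emph{block} the index interval $I$ of a node of the first-level tree. For each block, compute $\Gamma_M(I)$. For each component of its complement, store the ordered list of the $M$ highest lines of $I$, which is constant by Lemma \ref{lem:gamma}. Along each list, store the prefix sums of $w_l$, $w_lx_l$, $w_lx_l^2$ and $\sqrt{w_l}$. This takes $\tO(|I|M^2)$ time per block, hence $\tO(nM^2)$ in all. Store also the prefix sums in index order.

(i) Take $\Gamma=\Gamma_M(\iv1n)\cup\{x_1,\dots,x_n\}$. By Lemma \ref{lem:gamma} and (\ref{eq:explicit}), it has the required property. For a query $(a,i,c)$, split $\iv{i+1}{n}$ into $O(\log n)$ blocks and locate their lists just to the right of $c$. Since $a\leqslant M$, the set $T_a(i,c)$ consists of the $a$ highest members of the union of these lists, so it is a union of prefixes. The rank of a line in this union is found by one binary search per list. A further binary search in each list then finds its prefix. The stored sums give the coefficients of (\ref{eq:explicit}), and the sum of the slopes in $T_a(i,c)$, in $\tO(1)$ time.

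(ii) For fixed $i$, each change of $T_a(i,c)$ replaces some lines by steeper ones, so the sum of slopes strictly increases. The next change is therefore found by binary search in $\Gamma$, in $\tO(1)$ time. Sweep the axis, stopping at these changes, at the jumps of $i(\cdot)$ and at the points $x_l$. Lemma \ref{lem:stair} bounds the number of stops by $O(nM^{1/3})$. For $a=0$ the set is empty and never changes.

Reflecting the points and reversing their numbering turns $V_b(c,j)$ into $U_b(n-j,-c)$. The function $c\mapsto n-j(-c)$ is nondecreasing, so the claims for $V_b$ follow.\hfill$\square$

\vskip 0.2cm
The next elementary lemma is used twice.

\begin{lemma}\label{lem:threshold}
Let $f_1,\dots,f_p$ be functions on an interval. Suppose that for $e<e'$ there is a threshold $\theta(e,e')\in\RR\cup\{+\infty\}$ such that $f_{e'}(y)\leqslant f_e(y)$ if and only if $y\geqslant\theta(e,e')$.

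(i) If $e^-<e<e^+$ and $\theta(e^-,e)\geqslant\theta(e,e^+)$, then $\min(f_{e^-},f_{e^+})\leqslant f_e$.

(ii) If the thresholds of consecutive functions are increasing, then $f_e(y)$ is minimal whenever $\theta(e-1,e)\leqslant y<\theta(e,e+1)$, omitting the undefined condition when $e=1$ or $e=p$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:threshold}}:
(i) If $y<\theta(e^-,e)$, then $f_{e^-}(y)<f_e(y)$. Otherwise $y\geqslant\theta(e,e^+)$, and $f_{e^+}(y)\leqslant f_e(y)$. (ii) The sequence $f_1(y),\dots,f_p(y)$ is nonincreasing up to index $e$ and increasing afterwards.\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Proposition \ref{prop:batch}}:
Build a balanced binary tree on the pieces. A query interval consists of at most two partial pieces, which are treated directly, and of the pieces below $O(\log P)$ nodes. Each piece lies below $O(\log P)$ nodes. Treating the nodes separately, we may thus suppose that all queries concern the whole domain.

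Let $I_1,\dots,I_P$ be the closed intervals of the pieces, from left to right, each of positive length. Set
\[
v_e(W,S)=\min_{c\in I_e}\big(A(c)+Wc^2-Sc\big).
\]
Fix $W$ and $e<e'$, and let $y$ separate $I_e$ from $I_{e'}$. For $\delta>0$ we have $v_e(W,S+\delta)\geqslant v_e(W,S)-\delta y$ and $v_{e'}(W,S+\delta)\leqslant v_{e'}(W,S)-\delta y$. So $v_e-v_{e'}$ is nondecreasing in $S$. It is also continuous, and tends to $\pm\infty$ with $S$. Lemma \ref{lem:threshold} thus applies in the variable $S$, with finite thresholds $\theta_W(e,e')$. Each threshold is computed in $O(1)$ time, because $v_e(W,\cdot)$ has at most three quadratic pieces.

Call a triple $e^-<e<e^+$ \emph{redundant at $W$} if $\theta_W(e^-,e)\geqslant\theta_W(e,e^+)$. We claim that it is then redundant at every $W'<W$. If not, there is an $S'$ such that $v_e\leqslant v_{e^-}$ and $v_e<v_{e^+}$ at $(W',S')$. Let $c_0\in I_e$ attain $v_e(W',S')$, and add $(W-W')(c-c_0)^2$ to the objective. The minimum on $I_e$ is unchanged, and the other two minima do not decrease. Up to a constant, the new objective has parameters $(W,S)$ for some $S$. Hence $\theta_W(e^-,e)\leqslant S<\theta_W(e,e^+)$, a contradiction.

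Process the queries by decreasing $W$, keeping the surviving pieces in a balanced search tree. For each triple of consecutive survivors, find the first remaining query at which it is redundant, if any. By the claim, a binary search does this. Keep these events in a heap. Before answering a query, delete the middle piece of a redundant consecutive triple as long as there is one, updating the $O(1)$ triples affected.

By the claim and Lemma \ref{lem:threshold}(i), a deletion changes the optimal value of no remaining query. Once no triple is redundant, consecutive thresholds are increasing, and Lemma \ref{lem:threshold}(ii) gives the best piece by a search with $S$. There are at most $P$ deletions, which proves the bound.\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Proposition \ref{prop:bellman}}:
By induction on $k$, the value $O_{K,m}(N)$ is the least length of a path of budget at most $m$ such that $c_k\in J_k$ and $i_{k-1},i_k\in\iv{s_k}{t_k}$ for all $k$. By Proposition \ref{prop:path}(i), it is at least the optimal cost.

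Conversely, apply Proposition \ref{prop:path}(ii) to the solution of Proposition \ref{prop:prox}. Those of $c_{k-1},c_k,c_{k+1}$ that exist lie in $J_k$, and so do their midpoints. Also $s_1=0$ and $t_K=N$. The path therefore satisfies the constraints, and equality follows.

For the last claim, let $x\in E$ and let $h$ be the number of centers among $z_1,\dots,z_K$ not exceeding $x$. If $x\in J_k$, then $k-M-1\leqslant h\leqslant k+M+1$. So $x$ lies in at most $\min(K,2M+3)$ windows.\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Proposition \ref{prop:first}}:
Write $n=n_k$, and fix $m',a$ with $m'+a\leqslant M$. Consider on $J_k$ the functions $f_i=O_{k-1,m'}(i)+U_a(i,\cdot)$, for the indices $i\in\iv{s_k}{t_k}$ with $O_{k-1,m'}(i)$ finite. Such indices exist, because $s_1=0$ and consecutive windows overlap.

By continuity and Proposition \ref{prop:monge}, these functions satisfy the hypothesis of Lemma \ref{lem:threshold}. A threshold is computed in $\tO(1)$ time: use Proposition \ref{prop:oracle}(i) to locate it by binary search in $\Gamma$, then solve one equation of degree at most two. Push the functions on a stack by increasing $i$. After each push, remove the middle one of the top three as long as Lemma \ref{lem:threshold}(i) applies. In $\tO(n)$ time, Lemma \ref{lem:threshold}(ii) gives a nondecreasing function $i(c)$ that attains $\min_if_i(c)$. Proposition \ref{prop:oracle}(ii) then lists the $O(nM^{1/3})$ pieces of this minimum.

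For fixed $m$, the function $A_{k,m}$ is the lower envelope of the pieces found for the pairs with $m'+a=m$. There are $O(nM^{4/3})$ of them, so (R3) gives $\tO(nM^{4/3})$ for both the size and the time. Summing over $m$ gives the time bound. Finally, $A_{k,m}$ is continuous as a finite minimum of continuous functions.\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Proposition \ref{prop:second}}:
Write $n=n_k$, and fix $m',b$ with $m'+b\leqslant M$. Set $\Phi(c,j)=A_{k,m'}(c)+V_b(c,j)$. Let $c^*$ minimize $\Phi(\cdot,j)$ on $J_k$. For $j'>j$ and $c\leqslant c^*$, Proposition \ref{prop:monge} gives
\[
\Phi(c,j')-\Phi(c^*,j')\geqslant\Phi(c,j)-\Phi(c^*,j)\geqslant0 .
\]
So for $j'>j$, any center to the left of $c^*$ can be replaced by $c^*$. Symmetrically, for $j'<j$, so can any center to the right of $c^*$.

We use divide and conquer. A subproblem is a range of indices $j$, with a closed interval that contains a minimizer for each of them. We solve its median index, then split the range at the median and the interval at the minimizer found. The depth of the recursion is $O(\log(n+1))$.

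At a given depth, there are $O(n)$ subproblems. Their intervals have disjoint interiors and are ordered as their medians. Intervals reduced to a point are evaluated directly. The others lie on one staircase $j(\cdot)$. By Proposition \ref{prop:oracle}(ii), they split into $O(nM^{1/3})$ parts in total, on each of which the relevant function $V_b(\cdot,j)$ is a known quadratic. Minimizing $\Phi(\cdot,j)$ on the closure of a part is a query of Proposition \ref{prop:batch} for the function $A_{k,m'}$.

For fixed $m'$, run the recursions for all $b$ in parallel, one depth at a time. Each depth gives one batch of $O(nM^{4/3})$ queries on a function with $\tO(nM^{4/3})$ pieces. It is answered in $\tO(nM^{4/3})$ time. Summing over the depths and over $m'$ gives $\tO(nM^{7/3})$. The minima over $b$ in (\ref{eq:O}) take $O(nM^2)$ further operations.\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm:main}}:
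By Proposition \ref{prop:bellman}, the values $O_{K,m}(N)$ are the optimal costs, and backtracking gives a path of length $O_{K,M}(N)$. By Proposition \ref{prop:path}(i), its centers are optimal. For fixed centers, it is best to discard the $M$ most expensive points.

Sorting and (R1) take $O(N\log N)$ time. Step $k$ takes $\tO(n_kM^{7/3})$ time by Propositions \ref{prop:oracle}, \ref{prop:first} and \ref{prop:second}, and $\sum_kn_k=O(N\min(K,M))$. Backtracking and the selection of $Z$ take $\tO(N)$ time.\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm:medoids}}:
In 1D $K$-median, centers can also be taken in $E$, at weighted medians. For that problem, remove the squares in (\ref{eq:UV}) and use the lines $w_l(c-x_l)$. The proofs of Propositions \ref{prop:monge}, \ref{prop:path} and \ref{prop:oracle}(i) then apply to both problems.

Use (\ref{eq:A}) and (\ref{eq:O}) with $i,j\in\iv0N$ and $c\in E$. For fixed $(k,m,a)$ or $(k,m,b)$, and after omitting infinite states, the inner minima are the row minima of a Monge matrix with $O(N)$ rows and columns. Matrix searching \cite{smawk} finds them with $O(N)$ evaluations, each taking $\tO(1)$ time. There are $O(KM^2)$ such matrices.\hfill$\square$

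\vskip 0.2cm
Call a chain \emph{strict} if every coordinate is strictly increasing in the index.

\begin{lemma}\label{lem:two}
For a weighted strict chain with $n\geqslant2$ points, every optimal partition into two nonempty clusters consists of a prefix and a suffix.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:two}}:
Normalize the total weight to one. Let $\bar x$ be the centroid, $u_s=w_1+\dots+w_s$, and $g_s=x_{s+1}-x_s$. Each $g_s$ has positive coordinates. Let $C$ be a set of indices of weight $\sigma\in(0,1)$, and put $\rho=1-\sigma$. Define $F_s=\sigma u_s-w(C\cap\iv1s)$, so that $F_0=F_n=0$. Summation by parts gives $\sum_{l\in C}w_l(x_l-\bar x)=\sum_sF_sg_s$. Hence splitting the chain into $C$ and its complement lowers the one-cluster cost by
\[
\mathrm{gain}(C)=\frac1{\sigma\rho}\Big\|\sum_{s=1}^{n-1}F_sg_s\Big\|^2 .
\]
For the suffix $\iv{t+1}{n}$ we have $F_s=B(u_s,u_t)$, where $B(u,v)=\min(u,v)-uv$. Set $G_t=\sum_sB(u_s,u_t)g_s$, and let $\gamma$ be the largest gain of a suffix. Then $\|G_t\|^2\leqslant\gamma u_t(1-u_t)$.

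Extend $u_s\mapsto F_s$ linearly to a function $F$ on $[0,1]$. Its slopes are $\sigma$ outside $C$ and $-\rho$ on $C$. Let $\lambda^+$ and $\lambda^-$ be the lengths of the sets where $F>0$ and $F<0$, so that $\lambda^++\lambda^-=1$. The least concave majorant $\psi$ of $F$ is nonnegative, vanishes at $0$ and $1$, and has slopes in $[-\rho,\sigma]$. If $\kappa_t\geqslant0$ is its drop in slope at $u_t$, then
\[
\psi=\sum_t\kappa_tB(\cdot,u_t),\qquad\sum_t\kappa_t\leqslant1,\qquad\sum_t\kappa_tu_t(1-u_t)=2\int_0^1\psi .
\]
On a maximal interval of length $\lambda$ where $F>0$, the graph of $F$ lies under the triangle on this base with slopes $\sigma$ and $-\rho$, whose height is $\sigma\rho\lambda$. It thus lies under the triangle with the same apex and base $[0,1]$, whose area is $\sigma\rho\lambda/2$. The sum of these larger triangular functions is a concave majorant of $F$. Therefore $2\int\psi\leqslant\sigma\rho\lambda^+$.

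Let $v^{\pm}=\sum_s(\pm F_s)_+\,g_s$. Coordinatewise, $0\leqslant v^+\leqslant\sum_s\psi(u_s)g_s=\sum_t\kappa_tG_t$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|v^+\|^2\leqslant\Big\|\sum_t\kappa_tG_t\Big\|^2\leqslant\Big(\sum_t\kappa_t\Big)\sum_t\kappa_t\|G_t\|^2\leqslant\gamma\sigma\rho\lambda^+ .
\end{equation}
Replacing $C$ by its complement turns $F$ into $-F$, so $\|v^-\|^2\leqslant\gamma\sigma\rho\lambda^-$. Since $\langle v^+,v^-\rangle\geqslant0$, we get $\mathrm{gain}(C)=\|v^+-v^-\|^2/(\sigma\rho)\leqslant\gamma$.

Suppose that equality holds. Then $\langle v^+,v^-\rangle=0$, so $F$ does not take both signs. Say $F\geqslant0$. Equality in the first step of (\ref{eq:cs}) forces $F=\psi$. Thus $F$ is concave, which means that $C$ is a suffix.\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Proposition \ref{prop:pf}}:
After reflections, all coordinates are nondecreasing. Replacing $x_l$ by $x_l+\varepsilon l(1,\dots,1)$ gives a strict chain for each $\varepsilon>0$. There are finitely many choices of outliers and clusters, and their costs are continuous in $\varepsilon$. A choice that is optimal along a sequence $\varepsilon\to0$ is therefore optimal at $\varepsilon=0$. So it suffices to prove both properties for all optimal solutions on a strict chain.

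Any two clusters of an optimal solution form an optimal partition of their union. By Lemma \ref{lem:two}, one of them entirely precedes the other. This proves the first claim.

Now take unit weights, and suppose that an outlier lies between two points of a cluster $C$ with centroid $c$. Translate this outlier to the origin. By symmetry, suppose that at most half of the points of $C$ come after it, and let $p$ be the last of them. We have $\langle x,p\rangle<0$ for the points $x\in C$ before the origin, and $\langle x,p\rangle\leqslant\|p\|^2$ for the others. Hence $\langle c,p\rangle<\|p\|^2/2$, that is, $\|p-c\|>\|c\|$. Exchanging $p$ with the outlier strictly lowers the cost, a contradiction.\hfill$\square$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm:pf}}:
Let $D_{k,m}(j)$ be the optimal cost for the first $j$ points, with at most $k$ clusters and $m$ outliers. Thus $D_{0,m}(j)$ is $0$ for $j\leqslant m$ and $+\infty$ otherwise. Let $H_t(i,j)$ be the least cost of one cluster on $\iv{i+1}{j}$ with at most $t$ points discarded, which is zero if $j-i\leqslant t$.

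With unit weights, Proposition \ref{prop:pf} gives the recursion of \cite{dn}, where terms with a negative index are omitted:
\[
D_{k,m}(j)=\min\Big(D_{k,m-1}(j-1),\ \min_{i\leqslant j}\big(D_{k-1,m}(i)+H_0(i,j)\big)\Big).
\]
The cost $H_0$ is a sum over the coordinates of interval costs of sorted 1D sequences. It therefore satisfies the Monge inequality, and is evaluated in $O(L)$ time with prefix sums. As in \cite{gronlund,wu}, matrix searching gives all the inner minima for one pair $(k,m)$ with $O(N)$ evaluations. This proves the first bound.

With weights, Proposition \ref{prop:pf} gives, as in the 1D method of \cite{yu},
\[
D_{k,m}(j)=\min_{i\leqslant j,\ t\leqslant m}\big(D_{k-1,m-t}(i)+H_t(i,j)\big).
\]
This takes $O(N^5)$ time once $H$ is known. We compute $H$ by a linearization in the manner of \cite{inaba}. For $j-i>t$, let $C\subset\iv{i+1}{j}$ be an optimal set of $j-i-t$ inliers, with centroid $c$. Let $l\in C$ and $l'\in\iv{i+1}{j}\setminus C$. We claim that
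\[
w_l\|x_l-c\|^2<w_{l'}\|x_{l'}-c\|^2 .
\]
If the left side were larger, exchanging $l$ and $l'$ would improve $C$. If the sides were equal, the exchange would give another optimal set with optimal center $c$, so $w_l(x_l-c)=w_{l'}(x_{l'}-c)$. Together with the equality of the two sides, this forces $x_l=x_{l'}$, which is excluded.

Now consider the $N$ affine functions
\[
h_l(y,s,\tau)=w_l\big(s-2\langle y,x_l\rangle+\|x_l\|^2\big)-\tau
\]
on $\RR^{L+2}$. By the claim, there is a point $(c,\|c\|^2,\tau)$ at which none of them vanishes and $C=\{l\in\iv{i+1}{j}:h_l<0\}$. The hyperplanes $h_l=0$ define $O(N^{L+2})$ open cells, whose sign vectors can be listed in $O(N^{L+3})$ time \cite{eos}. For each cell, prefix sums give the size and the cost of $\{l\in\iv{i+1}{j}:h_l<0\}$ for all pairs $(i,j)$ in $O(N^2)$ time. Keeping the least cost for each pair and each size yields every $H_t(i,j)$ in $O(N^{L+4})$ time.\hfill$\square$

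\end{document}
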